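# On the precision needed in the facility layout problem: PosSLP-hardness and doubly exponential tolerances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the unequal-area facility layout problem with a rectangular floor, rectilinear distances and a common minimum side length. We prove that approximating its optimal value within 1/8 is hard for PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. Deciding feasibility of the convex problem obtained by fixing all relative positions is also PosSLP-hard. Thus the layout problem is not in NP unless PosSLP is in NP ∩ coNP.

Without complexity assumptions, we construct instances with $N$ departments and polynomially bounded data on which every outer approximation by valid cuts with coefficients of at most $2^{c\sqrt N}$ bits misses the optimal value by at least 3/8. Here $c>0$ is a constant and the number of cuts is arbitrary. An area tolerance of $2^{-2^{c\sqrt N}}$ permits the same error. Conversely, a doubly exponentially small tolerance always suffices. If the departments fill the floor and the relative positions admit an exact layout, a tolerance $\varepsilon$ causes an error of only $O(\sqrt\varepsilon)$.

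**KEYWORDS** Facility layout; mixed-integer nonlinear programming; cutting planes; feasibility tolerance; PosSLP

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C11; 90C25; 90C60; 90B80

## 1. Introduction

The problem of placing departments of unequal areas on a floor goes back to Armour and Buffa [1]. Exact methods model the relative positions by binary variables and the areas by convex constraints. These constraints are then replaced by linear ones, either in advance [2,3] or during a cutting plane procedure [4]. The problem is NP-hard, and much work has gone into its combinatorial part [5]. The continuous part is generally regarded as easy, since fixing the relative positions leaves a convex program [7].

Westerlund, Eronen and Mäkelä [6] solved the benchmark instances VC10 and BA12 using projected cutting planes. Their algorithm stops when the area constraints hold within a tolerance. They observed that the computed optimum of VC10 rose from 19933.5 to 19973.2 as the tolerance fell from $10^{-1}$ to $10^{-4}$, and they attributed a disagreement with earlier published values to this effect. This raises the question of how much precision is needed before a computed optimum says anything about the exact one.

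In this paper we show that the worst-case precision is exponentially many digits, and that the difficulty is not special to cutting planes. Departments pressing against each other can evaluate arbitrary arithmetic circuits. More precisely, we reduce from PosSLP: given a program that computes an integer $Z$ from 1 by additions, subtractions and multiplications, decide whether $Z>0$. This problem captures polynomial time with unit-cost exact arithmetic. It lies in the counting hierarchy [8] and, as far as we know, has not been placed in the polynomial hierarchy.

The closest earlier result is the PosSLP-hardness of semidefinite feasibility, due to Tarasov and Vyalyi [9]. Their proof uses general linear equations and conic duality. A layout offers neither, since it has only contact inequalities and hyperbolas. Abrahamsen, Miltzow and Seiferth [10] encoded arithmetic by sliding pieces in packing problems, using rotations or curved boundaries. Their systems are nonconvex, whereas ours must be convex. Poor error bounds caused by repeated squaring are known for general conic and polynomial problems [11,12].

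Convexity makes it easy to impose $t\ge s^2$ but forbids $t\le s^2$. We get around this twice. An exact identity between hyperbolas produces a doubly exponentially small amount of free space. Arithmetic is then carried out on unit quaternions, where a product coordinate and its negative are both given by convex formulas.

Several ideas are borrowed. Computing with very small scaled numbers follows [10,13]. Multiplication by commutators follows Ben-Or and Cleve [14], and shrinking rotations by commutators is familiar from the Solovay–Kitaev algorithm [15]. Rigid frames made of unit edges appear in [16].

The constructed instances are large and contain unused floor space, and their relative error is inverse polynomial in $N$. They do not contradict the computations in [6], to which we return in Section 6.

## 2. The facility layout problem

The data are a $W\times H$ floor, areas $A_1,\dots,A_N$, flows $c_{ij}\ge0$ and side bounds $w_{\min},h_{\min}>0$. Department $i$ has centre $p_i=(x_i,y_i)$, width $w_i$ and height $h_i$. The problem is

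$$\min\ \sum_{i<j}c_{ij}\,\|p_i-p_j\|_1 \tag{FLP}$$

subject to

$$w_i/2\le x_i\le W-w_i/2,\qquad h_i/2\le y_i\le H-h_i/2, \tag{L1}$$

$$|x_i-x_j|\ge (w_i+w_j)/2\quad\text{or}\quad |y_i-y_j|\ge (h_i+h_j)/2\qquad(i<j), \tag{L2}$$

$$w_{\min}\le w_i\le A_i/h_{\min},\qquad h_{\min}\le h_i\le A_i/w_{\min}, \tag{B}$$

$$A_i/w_i-h_i\le0,\qquad A_i/h_i-w_i\le0. \tag{C}$$

This is problem (FLP1) of [6] without the optional symmetry breaking constraints.

A feasible point is a *layout*, and the optimal cost is denoted by $f^*$. An *$\varepsilon$-layout* satisfies the same constraints with right-hand side $\varepsilon$ in (C). An *arrangement* selects for every pair one of the four linear inequalities contained in (L2), so it corresponds to fixing the binary variables.

A *cut* is a linear inequality valid for all points satisfying (B) and (C). An *outer approximation* replaces (C) by finitely many cuts. This covers standard cutting planes, projected cutting planes and supporting hyperplanes.

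In our constructions $W=H$ and $w_{\min}=h_{\min}=1$. By (B), a department of area 1 is then a unit square, which we call a *unit department*.

## 3. Circuits and their layouts

### 3.1. The circuits

Suppose that one side of a rectangle of area $A$ is reduced from $a$ to $a-\tau$. The other side must then exceed a reference length $b$ by at least

$$\varphi(\tau)=\frac{A}{a-\tau}-b,\qquad \tau<a .$$

This function is increasing. If $A=ab$, we write it as $\varphi_{a,b}(\tau)=b\tau/(a-\tau)$.

A *circuit* is a list of real variables, called *nodes*. Each node is labelled horizontal or vertical, and the last one is the *output*. Each node $v$ has one inequality

$$v\ \ge\ \sum_{\text{terms of }v}\varphi(\sigma s). \tag{1}$$

In each term, $s$ is an earlier node of the other direction and $\sigma\in\{1,-1\}$. The term has its own rational $A>0$ and its own odd integers $a,b\in[3,30003]$. A term with $\sigma=-1$ must be the only term of its node. An empty sum is zero.

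A *solution* satisfies all inequalities (1), with every argument in the domain of its term. Its *weight* is the sum of the absolute values of all nodes and terms. The circuit is *satisfiable* if some solution has output at most 0. The size $n$ is the number of nodes and terms.

### 3.2. The layout instance

We describe a nominal placement of the departments. The description is for horizontal nodes. For vertical nodes the coordinates are exchanged, so that left becomes below and right becomes above.

**(a) Orders.** The *horizontal order* is the circuit order, except that each node whose term has argument $-s$, with $s$ horizontal, is moved to just before $s$. The *vertical order* is defined likewise. A node is never moved in the order of its own direction. Hence, for each term of $v$ with argument $\sigma s$:

- in the order of the direction of $v$, the node $s$ precedes $v$;
- in the order of the direction of $s$, the node $v$ follows $s$ if $\sigma=1$ and precedes it if $\sigma=-1$.

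**(b) Branches.** Each node $v$ has one left branch, called its *own branch*. For every term with argument $\sigma v$, it has a further branch, on the right if $\sigma=1$ and on the left if $\sigma=-1$. The output has one additional right branch. Let $n_v$ be the number of branches of $v$.

**(c) Floor.** Put $\Delta=10^5$ and $Q=4+\sum_v(6n_v\Delta+1)$. The floor is a $Q\times Q$ square divided into unit cells. Its two outermost layers are filled with unit departments, forming the *frame*. The remaining columns are divided into intervals $I_v$ of $6n_v\Delta+1$ cells, in the horizontal order. The remaining rows are divided into intervals $J_v$ of the same lengths, in the vertical order.

**(d) Bars.** The *bar* of $v$ is a department of nominal width 1, whose nominal height and area are $L_v=4n_v\Delta+1$. It is centred in $I_v\times J_v$. The branches of $v$ are rows of cells at heights $0,\Delta,\dots,(n_v-1)\Delta$ above this centre, the own branch first. Each runs from the bar to the left or right edge of the floor.

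**(e) Terms.** Consider a term of $v$ with argument $\sigma s$. By (a), the own branch of $v$ crosses the branch of $s$ belonging to this term. A department of area $A$ is centred at the crossing, with nominal side $a$ along the branch of $s$ and $b$ along the branch of $v$. Every other cell of a branch holds a unit department. Two branches that cross elsewhere therefore share a unit department.

**(f) Flows.** Let $N=O(n^2)$ be the number of departments. Frame departments sharing a side have flow $\Lambda=20QN$. Every other department is called *inner*. It has flow 1 to each of four *anchors*, namely the departments of the inner frame layer in the row and column of its centre. All other flows are zero.

All nominal sides are odd, so each nominal centre $\bar p_i$ is the centre of a cell. The nominal cost is the integer

$$K=\Lambda N_E+2(Q-3)N_I,$$

where $N_E$ counts adjacent frame pairs and $N_I$ counts inner departments.

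We also fix an arrangement $\mathcal R$. Consecutive departments on a branch, including its bar, are separated along that branch. So are the first inner department of a branch and the frame departments it touches. The remaining touching pairs consist of two frame departments or of two neighbours of a shared department, and they receive any nominally valid relation. Every non-touching pair receives a relation with a nominal gap of at least 1.

The first lemma turns solutions into layouts.

**Lemma 3.1:** *Suppose the circuit has a solution of weight $\gamma\le1/(32N)$ with output $v$. Then there is a point of cost at most $K+1/8$ satisfying (L1), (B), (C) and $\mathcal R$, except that one inequality of $\mathcal R$ is violated by $\max\{v,0\}$. The instance is feasible.*

**Proof:** Give each term department the sides $a-\sigma s$ and $b+\varphi(\sigma s)$, whose product is $A$. Move each bar in the direction of its node by the value of the node. Pack every branch tightly against the edge of the floor. Translate the four neighbours of each shared department together with it, which is consistent with the packing. Make no other transverse moves.

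No side of a department moves by more than $\gamma$, so nominal gaps remain open. The frame does not move, and the first inner department of a branch does not move along it. The neighbours of a shared department keep their relative positions.

It remains to check the ends of the branches. An own branch fits against its bar by (1). The branch belonging to a term fits exactly. The additional output branch overlaps its bar by $\max\{v,0\}$.

The cost is $K+2\sum_i\|p_i-\bar p_i\|_1\le K+4N\gamma\le K+1/8$. If there is an overlap, move the overlapping unit department two cells away from the bar and two cells sideways. This gives a layout. ■

For the converse, we show that cheap layouts cannot avoid the intended contacts.

**Lemma 3.2:** *If some layout has arrangement $\mathcal R$, or has cost less than $K+1/2$, then the circuit is satisfiable.*

**Proof:** Suppose first that consecutive departments on every branch are separated along it in the nominal order. This holds under $\mathcal R$. Give each node the displacement of the centre of its bar in the direction of the node.

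Add up the lengths along a branch, using that the bar has thickness at least 1. On the branch of a term, this shows that the side of the term department is at most $a-\sigma s$. Hence $\sigma s<a$, and by (C) its other side is at least $b+\varphi(\sigma s)$. The own branches now give (1). The additional branch shows that the output is at most 0.

Now let the cost be less than $K+1/2$. Adjacent frame departments have $\ell_1$-distance $1+e_{ij}$ with $e_{ij}\ge0$. Put $e=\sum e_{ij}$. If $e\ge1/4$, the cost is at least $\Lambda N_E+5QN>K+1$. Thus $e<1/4$.

By (L2), each such difference $p_j-p_i$ is within $\ell_1$-distance $e_{ij}$ of a signed coordinate vector, to which we round it. Around a $2\times2$ block of the frame, the rounded vectors sum to an integer vector of norm less than 1, hence to zero. Along a simple path between distinct departments they cannot sum to zero, since these departments would overlap.

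Each block is therefore mapped to a unit square, and blocks sharing an edge are mapped to opposite sides of it. Consequently, one signed permutation matrix maps all nominal edge vectors to the rounded ones. After applying a symmetry of the floor, it is the identity. The frame is then a translate of the nominal frame up to an error $e$. By (L1), each coordinate of the translation is at most $e$ in absolute value. Hence every frame centre is within $3e$ of its nominal position.

The distances from an inner department to the nominal positions of its anchors sum to at least $2(Q-3)+2\|p_i-\bar p_i\|_1$. The cost is therefore at least

$$K+(\Lambda-12N)e+2\sum_{i\text{ inner}}\|p_i-\bar p_i\|_1 .$$

It follows that the last sum is less than $1/4$ and that $6e<1/4$.

Two consecutive departments with nominal centres on the same branch line now have transverse distance less than $1/2$. All sides are at least 1, so they must be separated along the branch, and their order is the nominal one.

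This applies to a bar and the adjacent department of its own branch. The bar therefore has thickness at most $3/2$, and hence length at least $2L_v/3$. The end departments of its other branches are within transverse distance $L_v/4+1/4$ of its centre. They too must be separated from it along their branches, and the first part of the proof applies. ■

## 4. Hardness of the layout problem

We begin with a circuit that produces a very small positive number and a negative number of almost the same size. Fix an integer $Y_0\ge1000$ and define

$$Y_{j+1}=\tfrac34Y_j^2-15,\qquad \theta_j=\frac{405}{Y_j},\qquad u_j^*=\frac{405}{Y_j+12},\qquad d_j^*=-\frac{405}{Y_j-12}.$$

Then

$$\theta_{j+1}=\tfrac4{1215}\theta_j^2\,(1+O(\theta_j^2)),\qquad \theta_{j+1}\le\theta_j^2,\qquad \theta_j\le2^{-2^j}. \tag{2}$$

All implied constants in this section are absolute.

The *reference circuit* starts with a vertical node $o$ without terms. The horizontal nodes $u_0$ and $d_0$ each have one term with argument $o$ and $a=b=3$. The areas of these terms are $9+3u_0^*$ and $9+3d_0^*$. The circuit continues with

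$$\begin{aligned}
\bar u_j&\ge\varphi_{81,81}(u_j),& u_{j+1}&\ge\varphi_{45,15}(\bar u_j)+\varphi_{45,15}(\bar d_j),\\
\bar d_j&\ge\varphi_{81,81}(d_j),& d_{j+1}&\ge\varphi_{405,45}(\bar u_j)+\varphi_{405,45}(\bar d_j).
\end{aligned}$$

**Lemma 4.1:** *Taking equality at all nodes of the reference circuit gives $u_j=u_j^*$ and $d_j=d_j^*$. Every solution is at least as large at every node.*

**Proof:** The claim holds for $j=0$. Write $Y=Y_j$. Substitution gives $\bar u_j=405/(Y+7)$ and $\bar d_j=-405/(Y-7)$. Then

$$u_{j+1}=\frac{135}{Y-2}-\frac{135}{Y+2}=\frac{540}{Y^2-4}=u_{j+1}^*,$$

$$d_{j+1}=\frac{45}{Y+6}-\frac{45}{Y-6}=-\frac{540}{Y^2-36}=d_{j+1}^*.$$

The last assertion follows because all terms are increasing. ■

Next we transfer PosSLP to the unit quaternions. Put $D=10001$. A *quaternion program* starts with the unit quaternions

$$1,\qquad \mathbf i,\qquad \omega=\tfrac12(1+\mathbf i+\mathbf j+\mathbf k),\qquad (9999+200\,\mathbf i)/D .$$

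Each further entry is a product of two earlier entries or their conjugates.

**Lemma 4.2:** *From a program computing an integer $Z$, one can construct in polynomial time a quaternion program whose last entry has a positive $\mathbf i$-coordinate if $Z>0$ and a negative one otherwise.*

**Proof:** Replacing $Z$ by $2Z-1$, assume $Z\ne0$. Let the integer program have $\ell$ operations.

For $0<\beta\le\alpha\le1/50$ and $E\ge1$, say that a unit quaternion $p$ *represents* $z$ at scale $\beta$ with bound $E$ if

$$|z|\le E,\qquad \|p-1-\beta z\,\mathbf i\|\le E\beta\alpha .$$

In particular, $\|p-1\|\le2E\beta$. Suppose that $p$ and $q$ represent $z$ and $z'$ in this way. The conjugate of $p$ represents $-z$. The product $pq$ represents $z+z'$ with bound $7E^3$, since its error is at most $2E\beta\alpha+4E^2\beta^2$.

For multiplication, put $p'=\omega p\omega^{-1}$ and $q'=\omega^{-1}q\omega$. These conjugations send $\mathbf i$ to $\mathbf j$ and to $\mathbf k$, respectively. Hence

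$$\|p'q'-q'p'-2\beta^2zz'\,\mathbf i\|\le6E^2\beta^2\alpha .$$

Define $p\star q=p'q'p'^{-1}q'^{-1}$. We have $p\star q-1=(p'q'-q'p')g$, where $g=p'^{-1}q'^{-1}$ is a unit quaternion with $\|g-1\|\le4E\beta$. Therefore

$$\|p\star q-1-2\beta^2zz'\,\mathbf i\|\le14E^3\beta^2\alpha. \tag{3}$$

Thus $p\star q$ represents $zz'$ at scale $2\beta^2$ with bound $7E^3$.

We now make $\alpha$ small. The fourth starting entry satisfies

$$\|p-1-\alpha\mathbf i\|\le\alpha^2 \tag{4}$$

with $\alpha=200/D<1/50$. Given (4), let $q=p\star p$ and let $\mu$ be its $\mathbf i$-coordinate. By (3),

$$1.72\alpha^2\le\mu\le\|q-1\|\le2.28\alpha^2.$$

The real part of $q-1$ is $-\|q-1\|^2/2$, and conjugation by $\mathbf i$ negates the $\mathbf j$- and $\mathbf k$-coordinates. Consequently,

$$\|q\,\mathbf i q\mathbf i^{-1}-1-2\mu\mathbf i\|\le2\|q-1\|^2\le(2\mu)^2 .$$

This is (4) with $\alpha$ replaced by $2\mu\in(0,5\alpha^2]$. After $2\ell$ repetitions, we have a representative of 1 at scale $\alpha<10^{-4^\ell}$ with bound 1.

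Fix this $\alpha$ and simulate the integer program. At each multiplication, also replace every stored representative by its $\star$-product with the representative of 1, so that all scales remain equal. The bound changes from $E$ to at most $7E^3$ in each operation, so finally $E<3^{3^\ell}$. The last $\mathbf i$-coordinate differs from $\beta Z$ by at most $E\beta\alpha<\beta$, and hence has the sign of $Z$. ■

The two constructions can now be combined.

**Lemma 4.3:** *From a program computing $Z$, one can construct in polynomial time a circuit that is satisfiable if and only if $Z>0$. Only two of its areas depend on the integer $Y_0\ge1000$. It has a solution of weight $O(n/Y_0)$ whose output is the least possible.*

**Proof:** A *square block* has a vertical node $t$, with terms to be specified, and four nodes

$$t_1^\pm\ge\varphi_{135,135}(\pm t),\qquad t_2^\pm\ge\varphi_{135,135}(t_1^\pm).$$

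It contributes the terms $\varphi_{135,5}(t_2^+)+\varphi_{135,5}(t_2^-)$ to one horizontal node. Its nodes are used nowhere else.

The composition of these three functions is $\tau\mapsto\tau/(27(1-\tau/45))$. In any solution, their domains force $|t|<45$, and the contribution is at least

$$\psi(t)=\frac2{1215}\cdot\frac{t^2}{1-t^2/2025}.$$

Equality holds when the four inequalities are tight, and $\psi$ increases with $|t|$.

Define the *canonical solution* by equality at every node, except that each $t$ is the positive part of its right-hand side. By induction, every solution is at least the canonical one at every node outside the square blocks. Indeed, if this holds for the arguments of $t$, then $|t|$ is at least its canonical value, and so is the contribution of the block.

Take the program of Lemma 4.2, with $m$ products. For unit quaternions $p$ and $q$, each coordinate of $pq$ has the form $\langle p,\tilde q\rangle$, where $\tilde q$ is a signed permutation of $q$. The same holds for the negative of a coordinate and for conjugated factors. Since $\|p\|=\|\tilde q\|=1$,

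$$\langle p,\tilde q\rangle=\frac12\sum_{\nu=1}^4\Big[(p_\nu+\tilde q_\nu)_+^2+(-p_\nu-\tilde q_\nu)_+^2\Big]-1, \tag{5}$$

where $(\cdot)_+$ denotes the positive part.

We append levels $J+1,\dots,J+m+1$ to the reference circuit, with $J$ chosen below. Each level holds the entries computed so far. Old entries are carried forward by multiplying them by 1. For each coordinate of each entry, and for its negative, level $j$ has a horizontal node. If this number is $r$, the canonical value of the node will be approximately $\theta_jr$. Every such node at level $j+1$ receives copies of the two terms of $d_{j+1}$, which contribute $-\theta_{j+1}(1+O(\theta_j))$.

At level $J+1$, the node for a starting value $r$ receives $2(r+1)D^2$ square blocks, each with $t\ge\varphi_{3D,3}(u_J)$. This number is a nonnegative integer bounded by a constant. By (2), each block contributes $\theta_{J+1}(1/(2D^2)+O(\theta_J))$. The canonical value of the node is thus $\theta_{J+1}(r+O(\theta_J))$.

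At later levels, a node receives eight square blocks, one for each square in (5). Each has

$$t\ge\varphi_{3,3}(R)+\varphi_{3,3}(R'),$$

where $R$ and $R'$ are the appropriate nodes of the preceding level.

Let $\eta_j$ be the largest difference between a canonical value at level $j$, divided by $\theta_j$, and the number it represents. Suppose that $\eta_j\le1$ and that $R,R'$ represent $r,r'$. Then

$$t=\theta_j\big((r+r')_++O(\eta_j+\theta_j)\big),$$

$$\psi(t)=\tfrac12\theta_{j+1}\big((r+r')_+^2+O(\eta_j+\theta_j)\big).$$

By (5), $\eta_{j+1}\le C(\eta_j+\theta_j)$ for a constant $C\ge1$. We may also assume $\eta_{J+1}\le C\theta_J$. Thus all errors are at most $(2C)^{m+1}2^{-2^J}$, provided this number is at most 1.

The final $\mathbf i$-coordinate is nonzero and has a denominator dividing $(2D)^{2^m}$. We can therefore choose $J=m+O(1)$ so that all errors are smaller than its absolute value. Take as output the node representing its negative, listed last. Its canonical value is negative if $Z>0$ and positive otherwise. All canonical nodes and terms are $O(\theta_0)$, which gives the weight bound. ■

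This gives the main theorem.

**Theorem 4.4:** *From a program computing $Z$, one can construct in polynomial time a feasible instance of (FLP), an integer $K$ and an arrangement $\mathcal R$ with the following properties.*

1. *$W=H$ and $w_{\min}=h_{\min}=1$. All numerators and denominators in the data are bounded by a polynomial in $N$.*
2. *If $Z>0$, some layout has arrangement $\mathcal R$, and $f^*\le K+1/8$.*
3. *If $Z\le0$, no layout has arrangement $\mathcal R$, and $f^*\ge K+1/2$.*

**Proof:** Apply Section 3.2 to the circuit of Lemma 4.3. The number $N$ does not depend on $Y_0$. Choose $Y_0=O(nN)$ so that the canonical solution has weight at most $1/(32N)$. Lemma 3.1 gives feasibility and property 2, and Lemma 3.2 gives property 3. Property 1 follows from $n,Q\le N$. ■

**Corollary 4.5:** *Deciding whether a given arrangement admits a layout is PosSLP-hard. So is approximating $f^*$ within $1/8$ on feasible instances. Moreover, each of the following would imply that PosSLP is in NP ∩ coNP:*

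- *deciding whether $f^*$ is at most a given rational number is in NP;*
- *every feasible instance can be transformed in polynomial time into a mixed integer linear minimization problem whose optimal value is within $1/8$ of $f^*$.*

**Proof:** The hardness claims follow from Theorem 4.4. Under either assumption, $Z>0$ is equivalent to an NP statement that an optimal value is at most $K+1/4$. Since $Z\le0$ is equivalent to $1-Z>0$, membership in NP also gives membership in coNP. ■

## 5. Accuracy of cutting plane solutions

For cutting plane methods, the reference circuit alone gives an unconditional lower bound.

**Theorem 5.1:** *There are a constant $c>0$ and feasible instances with arbitrarily large $N$, satisfying property 1 of Theorem 4.4, for which the following hold.*

1. *For $\varepsilon=2^{-2^{c\sqrt N}}$, some $\varepsilon$-layout has cost at most $f^*-3/8$.*
2. *Every outer approximation whose cuts have integer coefficients and right-hand sides of at most $2^{c\sqrt N}$ bits has optimal value at most $f^*-3/8$.*

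**Proof:** End the reference circuit with the output $u_k$, where $k$ is large. Then $n=O(k)$ and $k\le N=O(k^2)$. Choose $Y_0=O(nN)$ so that the solution of Lemma 4.1 has weight at most $1/(64N)$. Since $u_k^*>0$, the circuit is not satisfiable. The instance is feasible by Lemma 3.1, and $f^*\ge K+1/2$ by Lemma 3.2.

Reduce the area of one term of $u_k$ so that this term decreases by $u_k^*$. The modified circuit has a solution with output 0 and weight at most $1/(32N)$. Lemma 3.1 gives a layout of cost at most $K+1/8$. The modified department has sides close to 45 and 15, so it violates the original constraints (C) by at most $4u_k^*\le4\cdot2^{-2^k}$. This proves the first claim for small enough $c$.

For the second claim, consider cuts of at most $2^{k/2}$ bits. Form a linear program in the $4N$ layout variables and a variable $\zeta\ge0$. Impose (L1), (B), the cuts and the bound $K+1/8$ on the cost, written as linear inequalities. Also impose $\mathcal R$, with the exceptional inequality of Lemma 3.1 relaxed by $\zeta$. Minimize $\zeta$.

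The point given by Lemma 3.1 for the original circuit satisfies (B) and (C), and hence every cut. The minimum is therefore at most $2^{-2^k}$. It is attained at a vertex. After clearing denominators, all coefficients are at most $M=\max\{2^{2^{k/2}},N^{O(1)}\}$ in absolute value. By Cramer's rule, a positive minimum would be at least

$$\frac1{(4N+1)!\,M^{4N+1}}>2^{-2^k}$$

for large $k$. The minimum is thus zero, and the outer approximation contains a point of cost at most $K+1/8$. Finally, choose $c$ so that $c\sqrt N\le k/2$. ■

In particular, valid cuts stored in a fixed floating point format cannot close the gap on the larger instances, wherever the cuts are generated.

A doubly exponentially small tolerance is also sufficient. We use the following result of Jeronimo, Perrucci and Tsigaridas [17]. Let a compact connected set in $\mathbb R^r$, $r\ge2$, be defined by $m$ weak polynomial inequalities of degree at most 2, with integer coefficients bounded by $G$. Then the minimum of a coordinate on this set is either zero or has absolute value at least

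$$\big(2^{4+r/2}\max\{G,2r+2m\}\big)^{-r4^r}.$$

**Theorem 5.2:** *There is a constant $C$ with the following property. Let the data be integers bounded by $M\ge2$, let $q$ be a positive integer, and let $0\le\varepsilon<(NMq)^{-2^{CN}}$. If an $\varepsilon$-layout has cost $f$, then some layout has cost at most $f+1/q$.*

**Proof:** Fix an arrangement of the $\varepsilon$-layout and the signs of all its differences $x_i-x_j$ and $y_i-y_j$. The cost is then linear. Impose these conditions, (L1), (B), the cost bound $\lceil qf\rceil/q$, and

$$0\le\zeta\le1,\qquad A_i\le w_i(h_i+\zeta),\qquad A_i\le h_i(w_i+\zeta).$$

The resulting set is compact and convex, and it contains a point with $\zeta=\varepsilon$. It has $4N+1$ variables and $O(N^2)$ inequalities, with integer coefficients bounded by $(NMq)^{O(1)}$. For large enough $C$, the quoted bound shows that the minimum of $\zeta$ is zero. ■

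The behaviour is better when the departments fill the floor. In that case the layout of a given arrangement is unique, a fact known for rectangular dissections [18,19]. The next theorem is a quantitative version.

**Theorem 5.3:** *Suppose that $\sum_iA_i=WH$. If an $\varepsilon$-layout and a layout, the latter marked by asterisks, have a common arrangement, then*

$$|x_i-x_i^*|\le NW\sqrt{2\varepsilon/h_{\min}},\qquad |y_i-y_i^*|\le NH\sqrt{2\varepsilon/w_{\min}} .$$

**Proof:** The midpoint of the two points satisfies (L1) and the common arrangement. Hence

$$\sum_i(w_i+w_i^*)(h_i+h_i^*)\le4\sum_iA_i.$$

On the other hand, $h_i\ge A_i/w_i-\varepsilon$ and $h_i^*\ge A_i/w_i^*$ give

$$(w_i+w_i^*)(h_i+h_i^*)\ge4A_i+\frac{A_i(w_i-w_i^*)^2}{w_iw_i^*}-2W\varepsilon .$$

Since $A_i/w_i^*\ge h_{\min}$ and $w_i\le W$, summing and applying the Cauchy–Schwarz inequality yields

$$\sum_i|w_i-w_i^*|\le NW\sqrt{2\varepsilon/h_{\min}} .$$

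The exact layout tiles the floor. Take a horizontal line through department $i$ that avoids all horizontal edges. The departments met by this line form a chain of total width $W$, and the arrangement must separate them horizontally in this order. Adding widths from the left and from the right gives $|x_i-x_i^*|\le\sum_j|w_j-w_j^*|$. The bound for $y_i$ is symmetric. ■

By compactness, an arrangement with no layout has no $\varepsilon$-layout for small $\varepsilon$. Thus, for every feasible instance with $\sum_iA_i=WH$, the optimal value over $\varepsilon$-layouts is $f^*-O(\sqrt\varepsilon)$ as $\varepsilon\to0$.

## 6. Examples

### 6.1. Two small examples

Table 1 shows how quickly the reference circuit loses magnitude. Every value is positive, so requiring $u_j\le0$ is infeasible. Already for $j=2$, the violation is far below customary solver tolerances.

**Table 1.** Least values of $u_j$ for $Y_0=10^4$.

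| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $u_j^*$ | $4.0\cdot10^{-2}$ | $5.4\cdot10^{-6}$ | $9.6\cdot10^{-14}$ | $3.0\cdot10^{-29}$ |

The exponent in Theorem 5.3 cannot be improved. Take a $2\times2$ floor, four departments of area 1 and minimum side $1/2$. For $0\le t\le1/2$, use the rectangles

$$[0,1+t]\times[0,1-t],\qquad [1+t,2]\times[0,1+t],$$

$$[1-t,2]\times[1+t,2],\qquad [0,1-t]\times[1-t,2].$$

One arrangement is valid for all these $t$, and $t=0$ gives its exact layout. The violation of (C) is at most $2t^2$, while each centre coordinate moves by $t/2$.

### 6.2. The benchmark instances

The areas of VC10 sum to $1275=25\cdot51$, which is its floor area. Theorem 5.3 therefore applies to each of its arrangements that admits an exact layout. The square root law is consistent with the slow change of the objective value in [6, Table 11]. We have not checked whether the arrangement reported there admits an exact layout.

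The layout reported for BA12 satisfies (C) exactly. The tolerance therefore causes no error in that case.

## 7. Conclusions

The facility layout problem has a numerical difficulty in addition to its combinatorial one. Approximating its optimal value within $1/8$ is PosSLP-hard, and so is deciding feasibility when all relative positions are known. In the worst case, outer approximations need cuts with $2^{\Omega(\sqrt N)}$ bits, however these are selected. For polynomially bounded integer data and constant additive accuracy, the necessary number of digits in the area tolerance lies between $2^{\Omega(\sqrt N)}$ and $2^{O(N)}$; the lower bound follows from Theorem 5.1 after scaling lengths by a common denominator. Closing this gap, and deciding whether the hardness persists when the departments fill the floor, remain open.

## References

[1] Armour GC, Buffa ES. A heuristic algorithm and simulation approach to relative location of facilities. Manag Sci. 1963;9:294–309.

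[2] Sherali HD, Fraticelli BMP, Meller RD. Enhanced model formulations for optimal facility layout. Oper Res. 2003;51:629–644.

[3] Castillo I, Westerlund T. An ε-accurate model for optimal unequal-area block layout design. Comput Oper Res. 2005;32:429–447.

[4] Castillo I, Westerlund J, Emet S, et al. Optimization of block layout design problems with unequal areas: a comparison of MILP and MINLP optimization methods. Comput Chem Eng. 2005;30:54–69.

[5] Huchette J, Dey SS, Vielma JP. Strong mixed-integer formulations for the floor layout problem. 2016. arXiv:1602.07760.

[6] Westerlund T, Eronen VP, Mäkelä MM. Using projected cutting planes in the extended cutting plane method. Optimization. 2022. doi:10.1080/02331934.2021.1939337.

[7] Moh TS, Chang TS, Hakimi SL. Globally optimal floorplanning for a layout problem. IEEE Trans Circuits Syst I. 1996;43:713–720.

[8] Allender E, Bürgisser P, Kjeldgaard-Pedersen J, et al. On the complexity of numerical analysis. SIAM J Comput. 2009;38:1987–2006.

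[9] Tarasov SP, Vyalyi MN. Semidefinite programming and arithmetic circuit evaluation. Discrete Appl Math. 2008;156:2070–2078.

[10] Abrahamsen M, Miltzow T, Seiferth N. Framework for ∃ℝ-completeness of two-dimensional packing problems. In: Proceedings of FOCS; 2020. p. 1014–1021.

[11] Sturm JF. Error bounds for linear matrix inequalities. SIAM J Optim. 2000;10:1228–1248.

[12] Bienstock D, Del Pia A, Hildebrand R. Complexity, exactness, and rationality in polynomial optimization. Math Program. 2023;197:661–692.

[13] Etessami K, Yannakakis M. On the complexity of Nash equilibria and other fixed points. SIAM J Comput. 2010;39:2531–2597.

[14] Ben-Or M, Cleve R. Computing algebraic formulas using a constant number of registers. SIAM J Comput. 1992;21:54–58.

[15] Dawson CM, Nielsen MA. The Solovay–Kitaev algorithm. Quantum Inf Comput. 2006;6:81–95.

[16] Bhatt SN, Cosmadakis SS. The complexity of minimizing wire lengths in VLSI layouts. Inform Process Lett. 1987;25:263–267.

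[17] Jeronimo G, Perrucci D, Tsigaridas E. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J Optim. 2013;23:241–255.

[18] Wimer S, Koren I, Cederbaum I. Floorplans, planar graphs, and layouts. IEEE Trans Circuits Syst. 1988;35:267–278.

[19] Eppstein D, Mumford E, Speckmann B, et al. Area-universal and constrained rectangular layouts. SIAM J Comput. 2012;41:537–564.
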